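# Tight Gap Theorems for the RMR Complexity of Conventional and Recoverable Mutual Exclusion with Fetch-and-φ Instructions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which fetch-and-φ instructions allow mutual exclusion with a constant number of remote memory references (RMRs), with and without crashes. We consider deterministic $n$-process algorithms and their worst-case RMR complexity in the CC and DSM models. An algorithm may use unboundedly many objects of unbounded size. These support read, write, compare-and-swap, and an arbitrary set $\Phi$ of single-object fetch-and-φ operations that does not depend on $n$.

We associate two combinatorial ranks with $\Phi$. Recoverable mutual exclusion has complexity $O(1)$ if the first rank is infinite, and $\Omega(\log n/\log\log n)$ otherwise. Conventional mutual exclusion has complexity $O(1)$ if the second rank is infinite, and $\Omega(\log\log n)$ otherwise.

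Neither gap can be widened. For the first, this follows from known algorithms. For the second, we give an instruction with which mutual exclusion has complexity $\Theta(\log\log n)$.

## 1 Introduction

The RMR complexity of mutual exclusion (ME) depends on the available instructions. It is $\Theta(\log n)$ with registers and compare-and-swap (CAS) [3, 15], and constant with fetch-and-store or fetch-and-increment [2, 13].

In recoverable mutual exclusion (RME) [9], a process may crash and lose its local state. Chan and Woelfel [5] proved that RME requires $\Omega(\log n/\log\log n)$ RMRs with all of these instructions together, even on objects of unbounded size. With fetch-and-add on sufficiently long words, the complexity is constant again [11].

These results leave open what it is about an instruction that makes constant complexity possible. Two partial answers are known. Anderson and Kim [2] gave a sufficient condition for ME: roughly, the object's values must stay distinct over many invocations. Chan, Giakkoupis and Woelfel [4] gave a necessary condition for RME: arbitrary instructions on $w$-bit words need $\Omega(\min\{\log_w n,\log n/\log\log n\})$ RMRs. Word size alone is not decisive, as fetch-and-store shows. We give conditions that are both necessary and sufficient, for both problems.

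Let $\Phi$ be a set of functions on the domain of the objects. A *family* of size $k$ consists of a start value $s_0$ and functions $\varphi_1,\dots,\varphi_k\in\Phi$, not necessarily distinct. A *sequence* is a possibly empty list of distinct indices. Applying its functions in order produces values $s_0,s_1,\dots,s_\ell$. We call the pairs $(s_{j-1},s_j)$ its *transitions* and $s_\ell$ its *result*.

- A family is **separating** if any two sequences with the same result contain the same indices. The **set rank** of $\Phi$ is the supremum of the sizes of separating families.
- A family is **non-repeating** if no sequence makes the same transition twice. The **transition rank** of $\Phi$ is the supremum of the sizes of non-repeating families.

The following theorems concern the worst-case RMR complexity of deterministic algorithms. The algorithms use read, write, CAS and the fetch-and-φ operations of a fixed set $\Phi$, with no bound on the number or size of objects. Each theorem holds in both the CC and the DSM model.

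**Theorem 1.** *If $\Phi$ has infinite set rank, then RME has RMR complexity $O(1)$. Otherwise it has RMR complexity $\Omega(\log n/\log\log n)$.*

**Theorem 2.** *If $\Phi$ has infinite transition rank, then ME has RMR complexity $O(1)$. Otherwise it has RMR complexity $\Omega(\log\log n)$.*

Two instructions illustrate Theorem 2. Both take an argument $v\notin\{\bot,\top\}$.

- $\mathrm{PAIR}(v)$ replaces $\bot$ by $v$, and every other value by $\bot$.
- $\mathrm{TRIPLE}(v)$ replaces $\bot$ by $v$, replaces $\top$ by $\bot$, and replaces every other value by $\top$.

**Theorem 3.** *If $\Phi$ consists of the TRIPLE operations, then ME has RMR complexity $\Theta(\log\log n)$.*

Every separating family is non-repeating, so instructions fall into three classes.

| Instructions | Transition rank | Set rank | ME | RME |
|---|---|---|---|---|
| fetch-and-add, -or, -xor, -multiply | $\infty$ | $\infty$ | $O(1)$ | $O(1)$ |
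| fetch-and-store, fetch-and-increment, PAIR | $\infty$ | finite | $O(1)$ | $\Omega(\log n/\log\log n)$ |
| CAS, fetch-and-max, bit toggle, TRIPLE | finite | finite | $\Omega(\log\log n)$ | $\Omega(\log n/\log\log n)$ |

Theorem 1 contains the lower bound of [5]. It is tight whenever $\Phi$ includes fetch-and-store, by the $O(\log n/\log\log n)$ algorithm of [10]. Theorem 3 shows that Theorem 2 is tight, so the wider gap in Theorem 1 is caused by crashes.

The condition of [2] is not necessary. A PAIR object returns to its initial value after every second operation, and yet it allows constant complexity.

Both ranks are subadditive (Lemma 4). Hence finitely many instructions allow constant complexity together only if one of them does so alone, with registers and CAS. This holds even if they can be applied to the same object. Consensus numbers do not have this property [6].

The constants in the lower bounds depend on the rank, while those in the upper bounds are absolute. Our algorithms are starvation-free, but they are existence results rather than practical locks. They use unbounded space and arbitrary local computation, and the ME algorithms may wait in the exit section.

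## 2 Preliminaries

There are $n$ asynchronous processes. Objects hold values from an infinite domain $D$, and the algorithm chooses their initial values. In one step, a process reads an object, writes it, or applies a function $\varphi$ to it. Applying $\varphi$ replaces the value $s$ by $\varphi(s)$ and returns $s$. Here $\varphi$ is a CAS operation or a member of $\Phi$. A write returns nothing.

In the *cache-coherent* (CC) model, a read creates a cached copy, and every other operation invalidates all copies of its object. Every step is an RMR, except for a read of a valid copy. In the *distributed shared memory* (DSM) model, each object has at most one owner. A step is an RMR unless the process owns the object. In the CC model we say that no object has an owner.

A process leaves the remainder section by calling Enter, executes the critical section, and returns through Exit. In RME, a crash outside the remainder section resets the process's local state. The process then runs its recovery code and attempts to enter again [9].

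A *passage* starts when a process leaves the remainder section or restarts after a crash. It ends with the next crash or return to the remainder section. The RMR complexity is the maximum number of RMRs in a passage.

An execution is *fair* if all processes outside the remainder section keep taking steps and all critical sections are finite. Our lower bounds assume only mutual exclusion, and deadlock-freedom in fair executions with finitely many crashes.

**Lemma 4.** *Each rank of $\Phi_1\cup\Phi_2$ is at most the sum of the corresponding ranks of $\Phi_1$ and $\Phi_2$. Both ranks of CAS are at most 3. The set rank of the constant functions is at most 1.*

*Proof.* Both properties of families are inherited by subfamilies, which gives the first claim.

Among four CAS operations, either two leave $s_0$ unchanged or three change it. In the first case, apply those two. In the second case, apply those three, of which the last two fail. Either way a transition repeats.

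For two constant functions, the sequences $(1,2)$ and $(2)$ have the same result. ∎

## 3 The Lower Bound Proofs

**Assumptions.** Fix a model and an algorithm with RMR complexity $t\ge1$. We let each process leave the remainder section at most once. Thus every fair execution with finitely many crashes ends with all processes in the remainder section.

**Definitions.** The *view* of a process is the list of its steps and their responses. In the DSM model, a step is *charged* if it is an RMR. In the CC model, a step is charged unless it is a read that returns the same value as the process's previous read of that object.

Charged steps are RMRs, and the view determines which steps are charged. A process's first access to an object it does not own is charged. So a process accesses at most $t$ such objects if it never crashes, and at most $2t$ if it crashes once.

### 3.1 Overview of the Proofs

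Both proofs follow the round structure of [1, 5]. We maintain a *pool* of processes that nobody has identified, and each round forces one more RMR from every remaining pool member. As in [5], we keep many executions at once, which differ in who participates.

The difficulty arises when many pool members are about to access the same object. For RME, a finite set rank yields a constant number of helpers, with which any one of many other processes can take its step without changing the result. The helpers then crash and forget what they saw. This generalizes the hiding step of [5]. A related lemma for objects of bounded size appears in [4].

Without crashes, helpers remember, and a process may wait for another one whose existence it has inferred. We therefore hide only the *identities* of pool members. A finite transition rank lets many of them make the same transition, while other processes restore the object in between. We use a square-root case distinction, as in Kim and Anderson's lower bound for adaptive locks [12].

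### 3.2 Ensembles

An *ensemble* consists of a set $P$ of processes, a collection of subsets $W\subseteq P$ called *worlds*, and a finite execution $E_W$ for each world. It satisfies the following invariants.

- **(I1)** After $E_W$, all processes outside $W$ are in the remainder section.
- **(I2)** In all $E_W$ with $p\in W$, process $p$ has called Enter, has not crashed, and has the same view.
- **(I3)** Each object $x$ has two associated values $x^+,x^-$ and at most one *label*, which is a process in $P$. After $E_W$, its value is $x^+$ if it has a label in $W$, and $x^-$ otherwise. An object owned by $p\in P$ has label $p$ or no label.

To *erase* a process is to remove it from $P$, discard the worlds containing it, and delete it as a label. A label that belongs to every world can also be deleted, after setting $x^-:=x^+$.

For $B\subseteq P$, let $C_B$ be the configuration in which the members of $B$ have the states given by (I2), and objects have the values that (I3) prescribes for the set $B$. It need not be reachable if $B$ is not a world.

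A step *exposes* the label and the owner of the object it accesses. We use the following observation repeatedly. If a run of the processes in $B$ from $C_B$ exposes no member of $W\setminus B$, where $W\supseteq B$ is a world, then the same run can follow $E_W$.

The *quiet run* of $p$ is its solo run from $C_{\{p\}}$, stopped as soon as $p$ is in the critical section or its next step would be charged. If it never stops, $p$ is *stuck*. If it stops outside the critical section, $p$ is *ready*, and the object of its next step is its *target*.

**Lemma 5 (Setup).** *Let $I\subseteq P$. In the CC model, suppose that all labels lie in $I$. Then we can erase members of $I$, leaving a set $I'$ with $|I'|\ge |I|/(2t+3)$, so that:*

1. *In every world, the quiet runs of its members from $I'$ can be interleaved arbitrarily. Appending the finite ones yields an ensemble.*
2. *The target of a ready process $p\in I'$ has neither a label nor an owner in $I'\setminus\{p\}$.*

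*Proof.* Draw an arc from $p$ to every other member of $I$ exposed by its quiet run or, if $p$ is ready, by its next step. In the CC model, a quiet run only reads objects that $p$ has read before, and there are at most $t$ of those. In the DSM model, it accesses only $p$'s own objects and exposes only $p$. So out-degrees are at most $t+1$, and Turán's theorem gives an independent set $I'$ of the stated size. Erase $I\setminus I'$.

Each quiet run is now possible in every world containing its process. The runs do not interfere, because they consist of reads (CC) or access disjoint sets of objects (DSM). Give label $p$ to the objects modified by an appended run of $p$. This preserves (I3), and independence gives the second claim. ∎

In particular, a target shared by two members of $I'$ has no label in $I'$.

### 3.3 Proof Details: Recoverable Mutual Exclusion

Suppose that $\Phi$ has finite set rank. Regard writes as constant functions. By Lemma 4, there is a constant $r\ge2$ such that no family of $r$ non-read operations is separating.

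**Lemma 6 (Hiding).** *Every family of $k\ge r$ non-read operations has a set $A$ of $r-1$ indices, a sequence $\sigma$ over $A$, and a set $V$ of at least $(k-r+1)/(r\cdot r!)$ other indices with the following property. For each $v\in V$, some sequence $\tau_v$ over $A\cup\{v\}$ contains $v$ and has the same result as $\sigma$.*

*Proof.* Each set $R$ of $r$ indices admits sequences $\sigma,\tau$ with equal results, and an index $v$ that occurs in $\tau$ but not in $\sigma$. Assign to $R$ the pair $(R\setminus\{v\},\sigma)$.

There are $\binom kr$ sets $R$ and at most $\binom k{r-1}r!$ pairs. So some pair is assigned to at least $(k-r+1)/(r\cdot r!)$ sets. These sets have distinct indices $v$. ∎

Let $k=r+8tr^2\,r!$, so that $|V|\ge 8tr$.

**Invariants.** After $i$ rounds we have an ensemble on a pool $I$, in which every subset of $I$ is a world. Every pool member has taken at least $i$ charged steps and has not called Exit.

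**Base Case.** The pool contains all processes. In $E_W$, the members of $W$ call Enter and take no steps.

**Setup Phase.** Apply Lemma 5. No process $p$ is stuck, since $\{p\}$ is a world. At most one is in the critical section, since every pair is a world. Erase it, and let $M$ be the number of remaining processes, all of which are ready.

Call an object *crowded* if at least $k$ processes are about to perform a non-read operation on it. One of the three cases below applies to at least $M/3$ processes. Erase all the others.

**Read Phase.** Suppose that the processes are about to read. In each world, let its members take their steps. By Lemma 5, the responses do not depend on the world.

**Low Contention Phase.** Suppose that the processes are about to perform non-read operations on objects that are not crowded. Keep one process per target. Let it take its step in the worlds that contain it, and make it the label of its target. At least $M/(3k)$ processes remain.

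**High Contention Phase.** Suppose that the processes are about to perform non-read operations on crowded objects. These objects have no labels. Form $g\ge M/(6k)$ disjoint groups of $k$ processes, each with a common target, and erase the rest.

For $j=1,\dots,g$, apply Lemma 6 to group $j$ and obtain $A_j,\sigma_j,V_j$. As the start value, use the value of the group's target after $\sigma_1,\dots,\sigma_{j-1}$. Let $A=\bigcup_j A_j$.

Extend $E_A$ by $\sigma_1,\dots,\sigma_g$. Then crash all members of $A$, and run them fairly until they are in the remainder section. Let $\gamma$ be the part of this execution that starts with the crashes. It exposes at most $4t|A|<4trg$ processes outside $A$. Thus at least half of the sets $V_j$ contain an unexposed process $v_j$. Choose one from each such set, and let these form the new pool.

For a subset $S$ of the new pool, define its execution as follows.

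1. Start with $E_{A\cup S}$.
2. For each $j$ in order, run $\tau_{v_j}$ if group $j$ has a member $v_j\in S$, and run $\sigma_j$ otherwise.
3. Run $\gamma$.

By induction on $j$, the values of the crowded objects after group $j$ do not depend on $S$. So $v_j$ gets the same response in every world that contains it. After the crashes, the states of the processes in $A$ do not depend on $S$ either. Since $\gamma$ exposes no member of $S$, it is possible for every $S$.

The crowded objects and the objects accessed in $\gamma$ end with the same values in all new worlds. Delete all labels outside the new pool. The invariants now hold for round $i+1$, with a pool of size at least $M/(12k)$.

**Analysis.** Let $K=24k(2t+3)$. A pool of size at least $K$ shrinks by a factor of at most $K$ in a round. No process can take $t+1$ charged steps in one passage, so $n<K^{t+1}$. Since $K=O(t^2)$, we obtain $t=\Omega(\log n/\log\log n)$. This proves the lower bound of Theorem 1.

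### 3.4 Proof Details: Conventional Mutual Exclusion

Suppose that $\Phi$ has finite transition rank. Call CAS and the operations in $\Phi$ *fetch operations*. By Lemma 4, there is a constant $r\ge2$ such that no family of $r$ fetch operations is non-repeating. Let $\varepsilon=1/(r^2\,r!)$.

**Lemma 7 (Repetition).** *Let $m\ge1$. Every family of $N>r+mr^2/\varepsilon$ fetch operations has values $s,s'$ and pairwise disjoint sequences $\pi,\tau_1,\dots,\tau_m$, each of length less than $r$, such that:*

- *$\pi$ leads from the start value to $s$;*
- *each $\tau_j$ leads from $s'$ to $s$;*
- *at least $\varepsilon(N-r)$ indices $v$ satisfy $\varphi_v(s)=s'$.*

*Proof.* A uniformly random sequence of length $r$ repeats a transition with probability at least $1/r!$. So there are two fixed positions whose transitions coincide with probability at least $\varepsilon$. Write the sequence up to the second position as $\pi u\tau v$, where $u$ and $v$ occupy the two positions.

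Fix $\pi$ and $u$ so that the conditional probability is still at least $\varepsilon$. Let $(s,s')$ be the transition of $u$. Then $\varphi_v(s)=s'$ with probability at least $\varepsilon$, which gives the last claim.

Likewise, $\tau$ leads from $s'$ to $s$ with probability at least $\varepsilon$. It meets a given set of at most $mr$ indices with probability at most $mr^2/(N-r)<\varepsilon$. So we can choose $\tau_1,\dots,\tau_m$ greedily. ∎

**Invariants.** After $i$ rounds we have an ensemble whose processes are partitioned into a pool $I$ and possibly empty sets $H_1,\dots,H_m$. We call each $j\le m$ a *seat*, and the members of $H_j$ its *escorts*. Let $H=\bigcup_jH_j$.

- **(M1)** Every pool member has taken at least $i$ charged steps and has not called Exit.
- **(M2)** In the CC model, the worlds are the sets consisting of $H$ and any $m$ pool members. No escort is a label.
- **(M3)** In the DSM model, the worlds are the sets consisting of the escorts of any $\ell$ seats and any $\ell$ pool members, for $0\le\ell\le m$. Also, $|H_j|+1\le r^i$ for all $j$.

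In the DSM model we may *drop* a seat, by erasing its escorts and keeping only the worlds formed from the other seats.

**Base Case.** The pool contains all processes, and there are $m_0=(8r)^{2t+4}$ seats without escorts. In $E_W$, the members of $W$ call Enter and take no steps.

Every later world will be a subset of an earlier one, so it has at most $m_0$ members. We assume for now that the pool is larger than a suitable fixed power of $m_0$, and that $m\ge(8r)^{t+3}$. The analysis justifies both assumptions.

**Escort Phase.** Run the escorts fairly from $C_H$. This run may be infinite.

No escort takes more than $t$ charged steps in total. Otherwise, consider the shortest prefix in which one does. It exposes at most $2(t+1)m_0$ processes. So it can follow $E_W$ for a world $W$ consisting of $H$ and $m$ unexposed pool members, which contradicts the RMR bound.

Hence the whole run exposes at most $2tm_0$ pool members, and we erase them. In the CC model, append to every execution a finite prefix of the run that contains all its charged steps. The objects it accesses have no labels, so the invariants are preserved. The rest of the run consists of reads. In the DSM model, append nothing.

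**Setup Phase.** Apply Lemma 5 to the pool. We claim that fewer than $m$ of the remaining members are stuck.

Otherwise, take the world consisting of $H$ and $m$ stuck processes. Interleave their quiet runs fairly with the part of the escorts' run that was not appended. These runs do not interfere. In the CC model they consist of reads. In the DSM model, the quiet runs access only objects owned by pool members, which the escorts do not access. We obtain a fair execution in which the stuck processes never finish, a contradiction.

At most one pool member is in the critical section, because any two belong to a common world. Erase it and the stuck processes.

In the DSM model, each pool member's next step exposes at most two escorts. Choose four disjoint sets of $\lfloor m/4\rfloor$ seats. For one of these sets, at most half of the pool members expose one of its escorts. Erase those pool members and drop all seats outside that set. We keep writing $m$ for the number of seats.

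In both models, the next step of a pool member now exposes no other process of the ensemble. Among the $M$ remaining pool members, at least $\sqrt M$ have pairwise distinct targets, or at least $\sqrt M$ have the same target. Erase the others.

**Low Contention Phase.** If the targets are distinct, let each pool member take its step in the worlds that contain it. Make it the label of its target. This ends the round.

**High Contention Phase.** Otherwise, the common target $x$ has no label. Keep at least a third of the pool, so that all pending steps are reads, all are writes, or all are fetch operations. If they are reads, append them and end the round.

In the other two cases, let $m'=\lfloor m/r\rfloor-1$.

- For fetch operations, apply Lemma 7 with $m'$ and the current value of $x$. Call the members of $\pi$ *openers*. The new pool consists of the processes $v$ with $\varphi_v(s)=s'$ that occur in none of $\pi,\tau_1,\dots,\tau_{m'}$.
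- For writes, choose one pool member as the only opener, and let all $\tau_j$ be empty. The others form the new pool.

Build new seat $j$ from $1+|\tau_j|$ old seats. Its escorts are their escorts together with the members of $\tau_j$. Assign one further old seat to each opener. There are enough old seats to use each at most once. Let $B$ consist of the openers and the escorts of their seats.

In the DSM model, drop the unused old seats. In the CC model, for each unused old seat, add its escorts to $B$ and move one process from the new pool to $B$.

If $W'$ is a world for the new seats and pool, then $B\cup W'$ is an old world. Extend its execution as follows.

- For fetch operations, run $\pi$. Then, for each new seat $j$ used by $W'$, let a different pool member of $W'$ take its step, followed by $\tau_j$.
- For writes, let the pool members of $W'$ write, and then let the opener write.

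The final value of $x$ does not depend on $W'$, and neither does any process's response. Every new pool member has taken one more charged step.

**Cleanup Phase.** In the CC model, add $B$ to the escorts of the first new seat. Delete all escorts as labels, which is possible because they belong to every world.

In the DSM model, take the execution just constructed for $W'=\varnothing$. All processes outside $B$ are in the remainder section, so we can run $B$ to completion. Since $|B|\le r^{i+1}\le r^{t+1}$, this exposes at most $2tr^{t+1}$ other processes. Erase the exposed pool members, and drop the seats with an exposed escort. The same run can now be appended in every new world. Remove $B$ from the ensemble and delete its members as labels. Each new seat was built from at most $r$ old ones, so (M3) holds.

**Analysis.** If a round starts with $m\ge(8r)^{t+3}$ seats, it ends with at least
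$$\frac m{4r}-2-2tr^{t+1}\ \ge\ \frac m{8r}$$
seats. By the choice of $m_0$, the seats suffice for $t+1$ rounds.

In one round, the pool size undergoes a constant number of subtractions of $O(tm_0)$, a constant number of divisions by $O(t)$, and one square root. Since $t\le m_0$, there is a constant $c=c(r)$ with the following property. If the pool has size $N\ge m_0^{c}$, then all choices in the round are possible, and at least $N^{1/3}\ge m_0$ members remain.

If $n\ge m_0^{c\cdot3^{t+1}}$, we can therefore complete $t+1$ rounds, which is impossible by (M1). Hence
$$\log n<c\cdot3^{t+1}(2t+4)\log(8r),$$
and $t=\Omega(\log\log n)$. This proves the lower bound of Theorem 2.

Any six TRIPLE operations make the transition $(\top,\bot)$ twice. So the lower bound of Theorem 3 follows as well.

## 4 The Algorithms

### 4.1 Recoverable Mutual Exclusion from Infinite Set Rank

A separating family can replace the fetch-and-add bit vector of [8, 11]. Since each index may be used only once, we change objects periodically and poll for processes that arrive late.

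Take a separating family indexed by the pairs in $\{1,\dots,n\}^2$. Let objects $X_0,X_1,\dots$ initially hold its start value. As long as no index is applied twice to $X_e$, reading $X_e$ reveals which indices have been applied.

Register $\mathit{Req}[p]$, initially 0, counts the requests of $p$. Odd requests ask to join a queue, and even requests ask to leave it. Process $p$ owns flags $\mathit{Go}[p,a]$, initially false.

A CAS object $\mathit{State}$ holds a tuple $(c,v,b,Q)$, initially all zero or empty. Here $c$ is a version number, $v[p]$ counts the processed requests of $p$, and $Q$ is the queue. The *epoch* is $e=\lfloor c/n\rfloor$, and $b$ is the value that $v$ had in version $en$.

**Refresh.**

1. Read $\mathit{State}$. Then read $X_e$ and $\mathit{Req}[q]$, where $q=1+(c\bmod n)$.
2. Call $p$ *pending* if index $(p,v[p]+1-b[p])$ has been applied to $X_e$, or if $p=q$ and $\mathit{Req}[q]>v[q]$.
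3. Compute version $c+1$ by processing one request of each pending process. Try to install it with CAS.

**Sync$(a)$ by process $p$.**

1. Do the following twice. Read $\mathit{State}$. If $v[p]<a$, read $X_e$ and apply index $(p,a-b[p])$ unless it has already been applied. Then call Refresh twice.
2. Read $\mathit{State}$. If $Q$ has a first element $q$, set $\mathit{Go}[q,v[q]]$.

**Enter, also executed after a crash.** Let $a:=\mathit{Req}[p]$. If $a$ is even, call Sync$(a)$, increment $a$, and write it to $\mathit{Req}[p]$. In either case, call Sync$(a)$ and wait for $\mathit{Go}[p,a]$.

**Exit.** Write $a+1$ to $\mathit{Req}[p]$ and call Sync$(a+1)$.

**Lemma 8.** *This is a starvation-free RME algorithm with $O(1)$ RMRs per passage. A process that crashes in the critical section re-enters it before any other process does.*

*Proof.* We show by induction over the execution that $\mathit{Req}[p]-1\le v[p]\le\mathit{Req}[p]$, and that $v[p]=a$ when Sync$(a)$ finishes its first step.

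Each version increases $v[p]$ by at most one, so an applied index satisfies $1\le a-b[p]\le n$. Only $p$ applies that index, and it checks first, so crashes cannot cause a second application. Thus only issued requests are processed.

Suppose that the epoch stays the same throughout one of the two iterations of Sync$(a)$. During its two Refresh calls, at least two versions are installed. The second is computed from reads made after $p$'s index was applied, unless the request had already been processed. In both cases $v[p]=a$ afterwards.

Otherwise the epoch changes twice, so at least $n+1$ versions are installed during the call. The last $n$ are computed from reads made during the call, and one of those computations reads $\mathit{Req}[p]$. Again $v[p]=a$. A process issues its next request only after completing Sync, which finishes the induction.

Flag $\mathit{Go}[p,a]$ is set only after request $a$ has put $p$ first in $Q$. Process $p$ stays first until request $a+1$ is processed. This gives mutual exclusion and re-entry.

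A process becomes first when its own request, or its predecessor's request to leave, is processed. With finitely many crashes, the issuer of that request eventually completes Sync and sets the flag, if it is not yet set. Since $Q$ is a FIFO queue, nobody starves.

Finally, a passage consists of $O(1)$ steps and one wait on a local flag. ∎

This completes the proof of Theorem 1.

### 4.2 Locks with Delegation

The ME algorithms wait on *signals*. A signal is a write-once register on which at most one process waits at a time. A waiter that finds it empty publishes the address of a fresh local flag and reads the register again. If it is still empty, the waiter spins on the flag. The writer writes the register and then sets the published flag, if there is one. This costs $O(1)$ RMRs in both models.

A *one-shot lock* for $N$ names may be used once under each name. It suffices to construct such locks. The reduction alternates between two sides of a lock, as in [2].

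**Lemma 9.** *A deadlock-free one-shot lock for $n^2$ names with RMR complexity $f$ yields a starvation-free $n$-process lock with complexity $f+O(1)$.*

*Proof.* Use one-shot locks $L_1,L_2,\dots$ and a register $\mathit{Epoch}$, initially 1. Also use the two-process lock of [15]. It is starvation-free and costs $O(1)$ RMRs, provided each of its two sides is used by one process at a time.

A passage publishes its sequence number, reads $e:=\mathit{Epoch}$, and announces $e$ in a signal belonging to that passage. It then acquires $L_e$ under a fresh name. From a counter protected by $L_e$, it learns that it is the $j$-th holder.

If $j\le n$, it looks up the latest passage of process $j$, if any, and waits for that passage's announcement. If the announced epoch is smaller than $e$, it also waits until that passage signals its departure. If $j=n$, it then sets $\mathit{Epoch}:=e+1$. Finally it acquires side $e\bmod 2$ of the two-process lock. To exit, it releases that lock, signals its departure, and releases $L_e$.

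Each process uses $L_e$ at most $n$ times, so $n^2$ names suffice. When $\mathit{Epoch}$ becomes $e+1$, all passages with an epoch below $e$ have departed. So each side has one user at a time, and mutual exclusion holds.

A holder of $L_e$ waits only for announcements, for passages of earlier epochs, and for the two-process lock. By induction on $e$, every passage finishes. ∎

Our one-shot locks let two competitors that meet share the remaining work. Each process runs two interleaved threads, a *client* and a *worker*. The worker waits on a signal, through which it either receives a single job or is dismissed. The address of this signal is a *token*. The process finishes Exit only after both threads have ended.

There are levels $0,1,\dots,\lfloor\log_2N\rfloor$, each of which is a lock. Every client of a level has a distinct name and holds one token. The original clients compete on level 0, each holding its own worker's token.

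Each level has its own copies of all variables below. The registers $\mathit{Found}$, $\mathit{Known}$, $\mathit{Called}$ and $\mathit{Served}$ hold sets, initially empty. The procedures Register and Search, and the *report* of a client, are specified later.

**Client $v$.**

1. Store the token in $\mathit{Token}[v]$. Call Register$(v)$ and then Knock.
2. Wait for signal $\mathit{Call}[v]$, and execute the level's critical section.
3. Compute the report, and add $v$ with its report to $\mathit{Served}$. Call Knock.
4. Try to take $\mathit{Token}[v]$. On success, dismiss that worker.

To *take* a token is to remove it with CAS, so only one attempt can succeed.

During Register, a client $z$ that has taken another client's token may *hire* that worker. It takes its own token as well, hands it to the worker, and ends Register. The worker becomes client $z$ of the next level. In its critical section there, it adds $z$ to $\mathit{Found}$ of the present level. When it has finished, it calls Knock on the present level.

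Each hire uses up the tokens of two clients, so level $i$ has at most $N/2^i$ clients.

**Knock.** Let $j:=\mathit{Turn}$, and try to claim $\mathit{Scout}[j]$ with CAS. On success, wait for signal $\mathit{Done}[j-1]$, write $\mathit{Turn}:=j+1$, call Dispatch, and set $\mathit{Done}[j]$. Initially $\mathit{Turn}=1$ and $\mathit{Done}[0]$ is set.

**Dispatch.** Add $\mathit{Found}$ and the names returned by Search to $\mathit{Known}$, in one write. If every called client is served and some $v\in\mathit{Known}$ is not yet called, add one such $v$ to $\mathit{Called}$ and set $\mathit{Call}[v]$.

A level is *settled* if all its clients have finished Register, and every client that is known or has hired is served.

**Lemma 10.** *Suppose that the following conditions hold.*

1. *Register, Search and the computation of reports terminate and cost $O(f)$ RMRs, where $f\ge1$.*
2. *Nobody else takes the token of a client that hires.*
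3. *Search returns only names of clients that have started.*
4. *If the level is settled throughout a Search and has an unserved client, then Search returns an unserved client.*

*Then level 0 is a deadlock-free one-shot lock with RMR complexity $O(f)$.*

*Proof.* Dispatch calls on a level do not overlap. So at most one client is called but unserved, which gives mutual exclusion. Each process acts as a client at most twice, which gives the RMR bound.

Every Knock terminates, by induction on $j$. A Knock that reads $\mathit{Turn}=j$ does so before the $j$-th Dispatch begins, and that Dispatch eventually takes place.

Consider a fair execution. We show by downward induction on the level that all clients finish. A level with clients has a last Dispatch, since there are finitely many Knock calls. Every Register call, report and addition to $\mathit{Found}$ is followed by a Knock. So all of them precede the last Dispatch. By the induction hypothesis, $\mathit{Found}$ then contains every client that hired.

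A called client is eventually served and knocks again. Thus the last Dispatch finds all called clients served, and it calls nobody. It follows that $\mathit{Known}$, including $\mathit{Found}$ and the result of this Search, contains only served clients. The level was therefore settled, and by condition 4 every client is served.

Each token is eventually used for a hire, passed to the next level, or dismissed. So all workers finish too. ∎

### 4.3 Constant Complexity from Infinite Transition Rank

We first extract a family in which each step either leaves its name in the object or leaves its old value for good. The argument is in the spirit of the canonical Ramsey theorem [7]. Write $[\sigma]$ for the result of a sequence $\sigma$.

**Lemma 11.** *Suppose that $\Phi$ has infinite transition rank. For every $N$, there are a family of size $N$ and a map $\mathrm{names}$ from its reachable values to sets of indices, with $\mathrm{names}(s_0)=\varnothing$, such that every sequence $\sigma v\tau$ satisfies:*

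- **(N1)** $\mathrm{names}([\sigma v])\subseteq\mathrm{names}([\sigma])\cup\{v\}$.
- **(N2)** *If $v\notin\mathrm{names}([\sigma v])$, then $[\sigma v\tau]\ne[\sigma]$.*

*Proof.* Take a sufficiently large non-repeating family. Identify each set of $N$ indices with $\{1,\dots,N\}$ in increasing order, and color it by the relation that says which of its sequences have equal results. There are finitely many colors. By Ramsey's theorem, there are $2N$ indices all of whose $N$-subsets have the same color. Rename them $1,1',2,2',\dots,N,N'$ in increasing order. Our family consists of the unprimed indices.

For a sequence $\sigma$ of unprimed indices, let $\sigma^u$ be obtained by replacing $u$ with $u'$, if $u$ occurs. By the choice of the indices, $[\sigma]=[\rho]$ implies $[\sigma^u]=[\rho^u]$. Hence
$$\mathrm{names}([\sigma])=\{u:[\sigma^u]\ne[\sigma]\}$$
is well defined, and it is empty for the empty sequence.

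If $u\ne v$ and $[\sigma^u]=[\sigma]$, then applying $\varphi_v$ gives $[(\sigma v)^u]=[\sigma v]$. This proves (N1).

If $v\notin\mathrm{names}([\sigma v])$, then $\varphi_{v'}([\sigma])=\varphi_v([\sigma])$. If also $[\sigma v\tau]=[\sigma]$, then $v$ and $v'$ make the same transition in $\sigma v\tau v'$. This is impossible, which proves (N2). ∎

Each level has one object $X$ for this family. Suppose that client $v$ makes the transition $(s,s')$. We call $v$ *named* if $v\in\mathrm{names}(s')$, and we say that it *drops* the members of $\mathrm{names}(s)\setminus\mathrm{names}(s')$.

By (N1), only named clients are dropped, each at most once. By (N2), at most one unnamed client makes a transition out of any given value.

For a value $y$, let $\mathrm{in}(y)$ and $\mathrm{out}(y)$ count the transitions of served clients into and out of $y$. The *surplus* of $y$ with respect to a value $x$ is
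$$\mathbf 1_{y=s_0}+\mathrm{in}(y)-\mathrm{out}(y)-\mathbf 1_{y=x}.$$
Suppose that $x$ was read from the object after the steps of all served clients. All transitions before that read form a walk from $s_0$ to $x$. So the surplus of $y$ equals the number of *unserved* transitions of this walk out of $y$, minus the number into $y$.

**Register$(v)$.** Apply $\varphi_v$ to $X$. The resulting transition $(s,s')$ is $v$'s report. If $v$ is named, return. Otherwise write $\mathit{Sign}[s]:=v$ and make up to two attempts, as follows. Read $\mathit{Known}$. If it contains all names that $v$ dropped, return. Otherwise choose a dropped name $u$ outside it, and try to take $\mathit{Token}[u]$. On success, hire.

**Search.** Read $x:=X$ and read $\mathit{Served}$. Return $\mathrm{names}(x)$ and all names dropped by served clients. If some value has positive surplus with respect to $x$, choose one such $y$, and also return the name in $\mathit{Sign}[y]$, if there is one.

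**Lemma 12.** *These procedures satisfy the conditions of Lemma 10 with $f=1$.*

*Proof.* Conditions 1 and 3 are immediate. Condition 2 holds because only unnamed clients hire, and only named clients have their tokens taken by others.

We claim that if an unnamed client $z$ finishes Register without hiring, then all names it dropped are known. Suppose that $z$ fails to take $\mathit{Token}[u]$. Client $u$ stored the token before its own step, and only $u$ and $z$ try to take it. So $u$ has been served, and it became known after $z$ read $\mathit{Known}$.

Now $u$ is named, so it occurs in neither $\mathit{Sign}$ nor $\mathit{Found}$. The client $z$ that dropped it is unserved. Thus $u$ was added by a Dispatch that read $X$ before $z$'s step and wrote $\mathit{Known}$ after it. There is only one such Dispatch, so the second attempt cannot fail as well. This proves the claim.

For condition 4, let the level be settled. Suppose first that some named client is unserved, and let $v$ be the last such client to have accessed $X$. If $v\in\mathrm{names}(x)$, then Search returns $v$. Otherwise a later client $z$ dropped $v$. If $z$ were unserved, it would be unnamed and would not have hired. By the claim, $v$ would then be known and hence served. So $z$ is served, and Search returns $v$.

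Suppose now that all unserved clients are unnamed. Let the first of them to access $X$ make a transition out of $s$. By (N2), no unserved transition enters $s$, so $s$ has positive surplus. Search therefore chooses some $y$ with positive surplus. An unserved client makes a transition out of $y$, and it is the only unnamed client to do so. Its name is in $\mathit{Sign}[y]$. ∎

Lemmas 9–12 complete the proof of Theorem 2.

### 4.4 Doubly Logarithmic Complexity from TRIPLE

With TRIPLE, many clients make the transition $(\top,\bot)$, so they cannot sign in separate registers. We instead halve the length of their identifiers, using the recursion of van Emde Boas [14].

A *station* $Z$ of width $\ell$, where $\ell$ is a power of two, has a *port* for each string in $\{0,1\}^\ell$. A port is a CAS object that is either free or holds the name of its occupant. If $\ell>1$, then $Z$ also has:

- an upper station $Z^\uparrow$ of width $\ell/2$;
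- for each $h\in\{0,1\}^{\ell/2}$, a lower station $Z_h$ of width $\ell/2$ and an object $X[Z,h]$, initially $\bot$.

Let $\mathrm{top}(Z)$ be the station of width 1 reached from $Z$ by repeatedly moving to the upper station. Each level has a root station of width $O(\log N)$, with a separate port for each name.

Call the transitions $(\bot,v)$, $(v,\top)$ and $(\top,\bot)$ steps of the first, second and third *kind*.

**Register$(v)$.** Occupy port $v$ of the root. While the most recently occupied port belongs to a station $Z$ of width greater than 1, split its string into halves $h$ and $l$, and proceed as follows.

1. Apply $\mathrm{TRIPLE}(v)$ to $X[Z,h]$. Then try to occupy port $h$ of $Z^\uparrow$ with CAS. If the step was of the first kind, announce the outcome of the CAS in a signal indexed by $(Z,h,v)$.
2. If the CAS succeeded, continue with the next iteration.
3. If the step was of the first kind, return.
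4. If the step was $(a,\top)$, wait for signal $(Z,h,a)$. If $a$'s CAS failed, try to take $\mathit{Token}[a]$. On success, hire.
5. If $v$ has not hired, occupy port $l$ of $Z_h$.

**Report.** Free the occupied ports in reverse order. Then read every object to which $v$ applied TRIPLE. The report contains these readings and $v$'s transitions. We keep the reports in order of service.

The port in step 5 is always free, because its occupant must also occupy port $hl$ of $Z$.

Call an object *open* if some value has nonzero surplus with respect to the object's latest reported reading. That reading follows all served steps on the object. So some unserved client has applied TRIPLE to each open object.

**Search.** Return all names that occur as values in reports, and the occupants of $\mathrm{top}(\text{root})$. If there is an open object, choose an open $X[Z,h]$ with $Z$ of least width. Also return the occupant of port $h$ of $Z^\uparrow$ and the occupants of $\mathrm{top}(Z_h)$, if any.

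**Lemma 13.** *These procedures satisfy the conditions of Lemma 10 with $f=O(\log\log N)$.*

*Proof.* The width halves in each iteration. Each signal in step 4 has one waiter, and is set without any intervening wait. Search performs $O(1)$ reads. A client's token is taken by someone else only if that client returns in step 3. This gives conditions 1–3.

Let the level be settled, so that all occupants of ports are unserved. We use two facts.

*(a) Suppose that TRIPLE has been applied to $X[Z,h]$ and that port $h$ of $Z^\uparrow$ is free. Then the latest reported reading is the object's current value. Moreover, every unserved client that applied TRIPLE to it failed the subsequent CAS.*

Indeed, the port was occupied right after the CAS of the last client to apply TRIPLE there. Its occupant later freed it, read the object, and reported. The second statement holds because unserved clients have freed no ports.

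*(b) If $Z$ has an occupant and $\mathrm{top}(Z)$ has none, then some station of width at most that of $Z$ has an open object.*

To see this, let $Y$ be the last station with an occupant in the chain $Z,Z^\uparrow,\dots,\mathrm{top}(Z)$. That occupant applied TRIPLE to some $X[Y,h]$, and (a) applies to this object.

If the object is not open, then its unserved transitions enter and leave each value equally often. They therefore contain a cycle, and every cycle contains $(\bot,a)$ and $(a,\top)$ for some $a$. The two clients that made these transitions are unserved, and both failed their CAS. So the second took the token of $a$ and hired. This is impossible in a settled level, which proves (b).

Now suppose that some client is unserved, but Search returns no unserved client. Then all ports that Search inspects are free. By (b), applied to the root, there is an open object. Let $X[Z,h]$ be the one Search chooses. By (b) and the minimality of the width, $Z_h$ has no occupant.

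Consider any unserved client $a$ that applied TRIPLE to $X[Z,h]$. There is at least one. By (a), its CAS failed. It neither hired nor moved to $Z_h$, so its step was of the first kind.

If that step was the last on the object, then $a$ is the latest reported reading. Otherwise the next step is $(a,\top)$. This step is of the second kind, so it belongs to a served client and occurs in a report. In both cases Search returns $a$, a contradiction. ∎

Lemmas 9, 10 and 13 give a lock with $O(\log\log n)$ RMRs per passage. This completes the proof of Theorem 3.

## 5 Conclusion

For deterministic algorithms with unbounded memory and a fixed set of fetch-and-φ instructions, constant worst-case RMR complexity has exact combinatorial criteria. A recoverable lock needs an object whose value can record which processes have accessed it. A conventional lock needs only an object that can avoid repeating a transition. When these criteria fail, the complexity is $\Omega(\log n/\log\log n)$ and $\Omega(\log\log n)$, respectively, and both bounds are attained.

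We have not classified the complexities above the gaps. For conventional mutual exclusion, it is open whether a fixed instruction set can have a complexity strictly between $\log\log n$ and $\log n/\log\log n$. Theorem 2 also relies on instructions returning the old value, and we do not know the criterion for instructions with weaker responses. Finally, it would be interesting to know whether the same criteria hold for bounded space, or for randomized algorithms.
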